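# Generalized Hessians and the Attraction of Proximal Iterations to Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known guarantees that proximal methods avoid saddle points rely on a smooth manifold that the iterates identify, which in nonlinear programming amounts to strict complementarity. Here that assumption is replaced by a test on the generalized Hessian bundle. For the relaxed proximal gradient method with piecewise $\mathcal C^\infty$ data, the critical points whose generalized Hessians are all nonsingular with at least $d$ negative eigenvalues attract only a set of Hausdorff dimension at most $n-d$. This holds for all but countably many relaxation parameters in $(0,1)$. In that setting, a strongly regular critical point attracts a set of positive measure exactly when its modulus of convexity is positive. No fixed finite degree of smoothness can be substituted. For every $m\ge2$ there is a $\mathcal C^m$ problem in five variables, with three nonnegativity constraints, having a strongly regular saddle point that attracts an open set under the projected gradient and proximal point methods for all small step sizes. The objective even curves downward along an unconstrained variable. A sharp curvature comparison that rules this out for $\mathcal C^2$ data and small steps is also given.

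**Keywords:** *second-order variational analysis, generalized Hessian bundles, modulus of convexity, strong regularity, saddle point avoidance, proximal methods, strict complementarity.*

## 1 Introduction

Gradient descent from a random starting point almost never converges to a critical point at which the Hessian has a negative eigenvalue. A nonsmooth function has a whole bundle of Hessians at a critical point, one for each way that constraints or kinks can be engaged nearby. Rockafellar [16], following Gfrerer, has shown how that bundle determines the modulus of convexity, and with it whether the point is a tilt-stable minimizer. We ask whether it also determines where algorithms go. If every generalized Hessian has a direction of negative curvature, must the iterates escape? The answer turns out to depend on derivatives of all orders.

Throughout, the function to be minimized on $\mathbb R^n$ is
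$$f=f_0+g,\qquad g\text{ closed proper convex},\quad f_0\in\mathcal C^2,\quad |\nabla^2f_0|\le\kappa. \tag{1.1}$$
The iterations are $x_{k+1}=T(x_k)$ with
$$T(x)=(1-\theta)x+\theta P_\alpha\big(x-\alpha\nabla f_0(x)\big),\qquad P_\alpha=(I+\alpha\partial g)^{-1}, \tag{1.2}$$
for a step size $\alpha\in(0,1/\kappa)$ and a relaxation parameter $\theta\in(0,1]$. When $g$ is an indicator, this is the projected gradient method. When $f_0=-\frac\kappa2|\cdot|^2$, it is the proximal point method for the hypoconvex function $f$. The fixed points of $T$ are the critical points, $0\in\partial f(\bar x)$. The *basin* of $\bar x$ is the set of $x_0$ for which $x_k\to\bar x$.

We use the second-order constructs of [16]. Each element $L$ of the *generalized Hessian bundle* $\nabla^2_*f(\bar x|0)$ is a graphical limit of generalized Hessians at nearby points of $\operatorname{gph}\partial f$; see also [6]. It has the form
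$$L(\xi)=Q\xi+S^\perp\ \text{ for }\xi\in S,\qquad L(\xi)=\emptyset\ \text{ for }\xi\notin S,$$
with $S$ a subspace and $Q:S\to S$ self-adjoint. We call $L$ *nonsingular* if $Q$ is, and define its *index* as the number of negative eigenvalues of $Q$. By [16, Theorem 4.5], the modulus of convexity $\operatorname{cnv}f(\bar x|0)$ is the lowest eigenvalue occurring in the bundle.

The graph of every such $L$ lies in the graph of the strict second-order subdifferential $\partial^2_*f(\bar x|0)$. The point $\bar x$ is *strongly regular* when
$$0\in\partial^2_*f(\bar x|0)(\xi)\quad\Longrightarrow\quad\xi=0. \tag{1.3}$$
This is equivalent to $(\partial f)^{-1}$ having a single-valued Lipschitz continuous localization there [2, Theorem 2.3].

The avoidance theorems of Lee and his coauthors [8], [9] come from stable manifold theory for smooth mappings; see [12] for recent developments. Nouiehed, Lee and Razaviyayn [13] showed that projected gradient iterations can converge with positive probability to a constrained saddle. In their example the curvature is positive along the active constraint, so the bundle contains a positive-definite element. Davis and Drusvyatskiy [5] proved avoidance for relaxed proximal methods when there is a smooth active manifold with negative curvature along it. That condition also underlies the stochastic results in [15]. For sparsity penalties, [19] dispenses with strict complementarity by way of support identification. Our concern is with the remaining situation, where the iterates may keep switching among several generalized Hessians.

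A mapping is *piecewise $\mathcal C^\infty$* near a point if it is a continuous selection of finitely many $\mathcal C^\infty$ mappings there. We say that *the data are piecewise $\mathcal C^\infty$ at $\bar x$* if $f_0$ is $\mathcal C^\infty$ near $\bar x$ and $P_\alpha$ is piecewise $\mathcal C^\infty$ near $\bar x-\alpha\nabla f_0(\bar x)$. The condition on $P_\alpha$ holds for every piecewise linear-quadratic $g$ [17, 12.30], hence for polyhedral constraints and $\ell_1$ penalties. By the implicit function theorem, it also holds for indicators of convex sets described by $\mathcal C^\infty$ constraints with independent active gradients.

**Theorem 1.1** (avoidance without an active manifold). *Fix $\alpha\in(0,1/\kappa)$ and $d\in\{1,\dots,n\}$.*

(a) *Consider the critical points at which the data are piecewise $\mathcal C^\infty$ and every generalized Hessian is nonsingular with index at least $d$. For all but countably many $\theta\in(0,1)$, the union of their basins has Hausdorff dimension at most $n-d$.*

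(b) *Let $f_0$ be quadratic and $g$ piecewise linear-quadratic. Consider the critical points at which every generalized Hessian, singular or not, has index at least $d$. For every $\theta\in(0,1)$, the union of their basins has Hausdorff dimension at most $n-d$.*

**Corollary 1.2** (modulus test for attraction). *Fix $\alpha$, and let $\bar x$ be a strongly regular critical point at which the data are piecewise $\mathcal C^\infty$. For all but countably many $\theta\in(0,1)$, the basin of $\bar x$ is a neighborhood of $\bar x$ if $\operatorname{cnv}f(\bar x|0)>0$, and it has Lebesgue measure zero otherwise.*

For unconstrained gradient descent, $\mathcal C^2$ smoothness is enough and nonsingularity is unnecessary. Here neither weakening is possible.

**Theorem 1.3** (saddle points that attract). *Let $g$ be the indicator of $C=\mathbb R^2\times\mathbb R^3_+$.*

(a) *For every integer $m\ge2$ there is a $\mathcal C^m$ function $f_0$ as in (1.1) for which the origin is a strongly regular critical point, all generalized Hessians there have index $1$, and*
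$$f(0,u,0,0,0)=f(0)-\tfrac12u^2\quad\text{for all }u\in\mathbb R.$$
*Yet there are $\alpha_0>0$ and an open set $U\subset C$, with $0\in\operatorname{cl}U$, such that $U$ lies in the basin of the origin for all $\alpha\in(0,\alpha_0]$ and $\theta\in(0,1]$. The same is true for the proximal point iterations of $(1-\theta)I+\theta(I+\alpha\partial f)^{-1}$.*

(b) *There is a $\mathcal C^\infty$ function $f_0$ with the same properties apart from strong regularity. Its generalized Hessians at the origin are singular only along the first coordinate axis.*

The function in (a) agrees to order $m$ at the origin with a quadratic function, to which Theorem 1.1(b) applies. Thus no test using a fixed finite number of derivatives can characterize avoidance.

Section 2 proves a stable set theorem for piecewise smooth mappings, and Section 3 derives Theorem 1.1 and Corollary 1.2 from it. Section 4 contains the construction behind Theorem 1.3. Section 5 gives a sufficient test for avoidance that needs only second derivatives, and shows that it is sharp.

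We do not know whether the exceptional values of $\theta$ in Theorem 1.1(a) can be eliminated. Nor do we know whether the result extends to $\theta=1$, to singular points of analytic problems, or to semidefinite constraints.

## 2 Stable sets of piecewise smooth mappings

The plan is to expand each convergent orbit in a series of geometric sequences, as in Lyapunov's first method for smooth systems. Switching between pieces is the obstacle. It will be overcome by the symmetry of the Jacobians, which turns the determination of each new term into a descent process.

For a sequence of vectors, put $\operatorname{rate}\{y_k\}=\limsup_k|y_k|^{1/k}$. Constants $C,c>0$ may change from line to line.

In this section $T$ is any mapping on a neighborhood of $0$ in a Euclidean space $\mathbb R^n$ such that, for some $\ell\ge1$,
$$\ell^{-1}|x-x'|\le|T(x)-T(x')|\le\ell|x-x'|. \tag{2.1}$$
It is assumed to be a selection of finitely many $\mathcal C^\infty$ mappings $T_i$ with $T_i(0)=0$, whose Jacobians $M_i=\nabla T_i(0)$ are symmetric and positive-definite. Let $\Sigma$ be the set of all their eigenvalues in $(0,1)$. Let $\Pi$ consist of the products of one or more elements of $\Sigma$, repetitions allowed, and $\Pi_2$ of the products of two or more. Only finitely many elements of $\Pi$ exceed any given positive number.

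**Theorem 2.1** (dimension of the stable set). *Suppose each $M_i$ has at least $d$ eigenvalues greater than $1$ and none equal to $1$, and that*
$$\Sigma\cap\Pi_2=\emptyset. \tag{2.2}$$
*Then the starting points of the orbits of $T$ that converge to $0$ form a set of Hausdorff dimension at most $n-d$.*

Two propositions prepare the way. The first adapts the error bound argument of Luo and Tseng [11] to sequences not known to be bounded.

**Proposition 2.2** (convergence of slowly growing orbits). *Let $S:\mathbb R^n\to\mathbb R^n$ be a continuous selection of finitely many affine mappings, each having a fixed point and a symmetric positive-semidefinite linear part. Suppose*
$$u_{k+1}=S(u_k)+e_k,\qquad\operatorname{rate}\{e_k\}<1,\qquad\operatorname{rate}\{u_k\}\le1.$$
*Then $\operatorname{rate}\{u_k-\bar u\}<1$ for some fixed point $\bar u$ of $S$.*

**Proof.** The mapping $S$ is affine on each of finitely many $n$-dimensional polyhedra covering $\mathbb R^n$. It is Lipschitz continuous with Jacobian symmetric and positive-semidefinite almost everywhere, so $S=\nabla\Phi$ for a convex function $\Phi$. Put $V(u)=\frac12|u|^2-\Phi(u)$, so that $\nabla V=I-S$. The subgradient inequality for $\Phi$ yields
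$$V(S(u)+e)\le V(u)-\tfrac12|\nabla V(u)|^2+\tfrac12|e|^2. \tag{2.3}$$
On each polyhedron, $V$ agrees with a quadratic function that has a critical point. Diagonalizing these quadratics, we get a finite set $\mathcal V\subset\mathbb R$ and $C\ge1$ with
$$\operatorname{dist}(V(u),\mathcal V)\le C|\nabla V(u)|^2\quad\text{for all }u. \tag{2.4}$$
By (2.3), the numbers $W_k=V(u_k)+\frac12\sum_{l\ge k}|e_l|^2$ satisfy
$$W_{k+1}\le W_k-\tfrac12|\nabla V(u_k)|^2. \tag{2.5}$$

If $W_k\to-\infty$, then eventually $C|\nabla V(u_k)|^2\ge|W_k|/2$ by (2.4), and $|W_k|$ grows geometrically by (2.5). That is impossible, because $V$ has quadratic growth and $\operatorname{rate}\{u_k\}\le1$.

Hence $W_k$ decreases to a finite limit $v$, and $\nabla V(u_k)\to0$. By (2.4), $v$ belongs to $\mathcal V$ and is eventually its nearest element to $V(u_k)$. For large $k$, therefore,
$$0\le W_k-v\le2C(W_k-W_{k+1})+\tfrac12\sum\nolimits_{l\ge k}|e_l|^2.$$
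This recursion makes $W_k-v$ decay geometrically. So do $\nabla V(u_k)$, by (2.5), and $u_{k+1}-u_k=e_k-\nabla V(u_k)$. The conclusion follows. □

For a finite sum $\hat x(s)=\sum c_\rho\rho^s$ over numbers $\rho\in\Pi$, and any $r\in(0,1)$, Taylor's formula gives
$$T_i(\hat x(s))-\hat x(s+1)=\sum_{\rho\in\Pi,\ \rho\ge r}q_{i,\rho}\,\rho^s+O(\tilde r^{\,s})\quad\text{as }s\to\infty, \tag{2.6}$$
for some $\tilde r<r$. The coefficients have the form
$$q_{i,\rho}=(M_i-\rho I)c_\rho+N_{i,\rho}, \tag{2.7}$$
where $N_{i,\rho}$ is a polynomial in the vectors $c_{\rho'}$ with $\rho'>\rho$. It vanishes unless $\rho\in\Pi_2$.

**Proposition 2.3** (rescaling along an approximate orbit). *Let $r\in(0,1)$ and let $\hat x$ be such a sum, involving only $\rho>r$. Suppose $\operatorname{rate}\{T(\hat x(k))-\hat x(k+1)\}\le r$, and put*
$$R(s,u)=r^{-s}\big[T(\hat x(s)+r^su)-\hat x(s+1)\big].$$
*There are $\gamma\in(0,1)$ and a continuous selection $S$ of the mappings $a_i(u)=M_iu+q_{i,r}$ such that, for all large real $s$,*
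$$|R(s,u)-S(u)|\le C\gamma^s(1+|u|)\quad\text{when }|u|\le\gamma^{-s}. \tag{2.8}$$
*Moreover $q_{i,r}=0$ unless $r\in\Pi_2$.*

**Proof.** The last assertion follows from (2.7), since $c_r=0$. Define $R_i$ like $R$, with $T_i$ in place of $T$. Call $i$ *admissible* if $q_{i,\rho}=0$ for all $\rho>r$. Let
$$\Omega=\{(s,u)\mid s\ge s_0,\ |u|\le\gamma^{-s}\}.$$
We have $R_i(s,u)=R_i(s,0)+M_iu+O(|\hat x(s)||u|+r^s|u|^2)$. For $\gamma$ close enough to $1$ and $s_0$ large, (2.6) then gives, on $\Omega$,
$$|R_i(s,u)-a_i(u)|\le C\gamma^s\ \text{ for admissible }i,\qquad|R_i(s,u)|\ge c\gamma^{-2s}\ \text{ otherwise}.$$
The admissible $R_i$ are $O(\gamma^{-s})$, so the two kinds never meet when $s_0$ is large. Since $R$ is continuous and $\Omega$ is connected, $R$ uses only one kind. The assumption on $R(k,0)$ says that it uses the admissible kind.

Choose a finite union $H$ of hyperplanes such that
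$$|a_i(u)-a_j(u)|\ge c\min\{1,\operatorname{dist}(u,H)\}\quad\text{whenever }a_i\ne a_j.$$
Let $O$ be a component of the complement of $H$. Consider the part of $\Omega$ where $u\in O$ and $\operatorname{dist}(u,H)\ge K\gamma^s$, with $K$ a large constant. After $s_0$ is increased, this part is connected, because its sections are nonempty, convex and increasing with $s$. On it, $R$ lies within $C\gamma^s$ of exactly one of the distinct mappings $a_i$. By continuity that is always the same one, say $a_O$.

Fix $u_O\in O$. Any $u\in\operatorname{cl}O$ with $|u|\le\gamma^{-s}$ can be brought into the section just described by moving it a fraction $O(\gamma^s)$ of the way toward $u_O$. Since $R(s,\cdot)$ has Lipschitz constant $\ell$, we obtain (2.8) on $\operatorname{cl}O$ with $S=a_O$. Letting $s\to\infty$ shows that the mappings $a_O$ agree on common boundaries, so they define a continuous $S$. □

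**Proof of Theorem 2.1.** Let $x_{k+1}=T(x_k)\to0$.

*Step 1: the convergence is linear.* Apply Proposition 2.3 with $\hat x=0$ and any $r\notin\Pi$. This gives $T(x)=S(x)+o(|x|)$ for a continuous selection $S$ of the linear mappings $M_i$. Such an $S$ is positively homogeneous, and $|x-S(x)|\ge c|x|$ because $1$ is not an eigenvalue. In particular $0$ is an isolated fixed point.

Take $V$ as in (2.3), with $V(0)=0$. For large $k$ we have $V(x_{k+1})\le V(x_k)-c|x_k|^2$, and consequently
$$c\sum\nolimits_{l\ge k}|x_l|^2\le V(x_k)\le C|x_k|^2.$$
These tail sums therefore decay geometrically, so $\operatorname{rate}\{x_k\}<1$.

*Step 2: the orbit has an expansion to every order.* We claim that for every $\delta\in(0,1)$,
$$x_k=\hat x(k)+y_k,\qquad\hat x(s)=\sum_{\rho\in\Pi,\ \rho\ge\delta}c_\rho\rho^s,\qquad\operatorname{rate}\{y_k\}<\delta. \tag{2.9}$$
Suppose we have $x_k=\hat x(k)+y_k$, where $r=\operatorname{rate}\{y_k\}\in(0,1)$ and $\hat x$ involves only $\rho>r$. By Step 1 we can begin with $\hat x=0$, unless $\operatorname{rate}\{x_k\}=0$, in which case (2.9) already holds.

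Proposition 2.3 is applicable, since $|T(\hat x(k))-\hat x(k+1)|\le\ell|y_k|+|y_{k+1}|$. The vectors $u_k=r^{-k}y_k$ have rate $1$, so (2.8) gives
$$u_{k+1}=r^{-1}S(u_k)+e_k,\qquad\operatorname{rate}\{e_k\}<1.$$
Each $r^{-1}a_i$ has a fixed point. Indeed, if $r\notin\Sigma$ then $M_i-rI$ is invertible, while if $r\in\Sigma$ then $q_{i,r}=0$ by (2.2).

By Proposition 2.2, $u_k$ converges geometrically to some $c_r$ satisfying $rc_r=M_ic_r+q_{i,r}$ for some $i$. We have $c_r\ne0$ because $\operatorname{rate}\{u_k\}=1$, and this forces $r\in\Sigma\cup\Pi_2=\Pi$. Adding $c_rr^s$ to $\hat x$ leaves a remainder of rate less than $r$. Finitely many repetitions produce (2.9).

*Step 3: counting parameters.* Take $\delta$ smaller than $1/\ell$ and than all elements of $\Sigma$. Choose $i$ such that $x_{k+1}=T_i(x_k)$ for infinitely many $k$. Along those $k$ we have $T_i(\hat x(k))-\hat x(k+1)=o(\delta^k)$. Hence $q_{i,\rho}=0$ for all $\rho\ge\delta$ in (2.6).

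For $\rho\in\Sigma$ this says $c_\rho\in\ker(M_i-\rho I)$, by (2.2) and (2.7). For $\rho\notin\Sigma$ it determines $c_\rho$ polynomially from the preceding coefficients. So, for fixed $i$ and $\delta$, the coefficients of $\hat x$ are polynomial functions of $z=\sum_{\rho\in\Sigma}c_\rho$. This vector lies in the stable subspace of $M_i$, which has dimension at most $n-d$.

Let $W_{i,N}$ be the set of starting points whose orbits have such a representation with index $i$, with $|z|\le N$, and with $|y_k|\le N\delta^k$ for all $k$. Countably many of these sets cover the stable set. For two points of $W_{i,N}$, (2.1) gives
$$|x_0-x_0'|\le\ell^k|x_k-x_k'|\le\ell^k\big(C|z-z'|+2N\delta^k\big)\quad\text{for every }k.$$
Cover the range of $z$ by $O(\delta^{-k(n-d)})$ sets of diameter $\delta^k$. Then $W_{i,N}$ is covered by equally many sets of diameter $O((\ell\delta)^k)$. The stable set thus has dimension at most $(n-d)\log\delta/\log(\ell\delta)$. Now let $\delta\searrow0$. □

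## 3 Avoidance tests utilizing generalized Hessian bundles

We return to the mapping in (1.2). A *limiting Jacobian* is a limit of Jacobians taken at nearby points of differentiability. The use of relaxation to secure (2.1) comes from [5].

**Proposition 3.1** (from generalized Hessians to Jacobians). *Let $\theta\in(0,1)$.*

(a) *$T$ satisfies (2.1) on all of $\mathbb R^n$.*

(b) *At a critical point $\bar x$, put $B=I-\alpha\nabla^2f_0(\bar x)$. The limiting Jacobians $M$ of $T$ at $\bar x$ correspond to the elements $L\in\nabla^2_*f(\bar x|0)$. They are self-adjoint and positive-definite for the inner product $\xi\cdot B\xi'$. The eigenvalues of $M$ have the form $1-\theta\beta$, with $\beta$ independent of $\theta$. The number of them exceeding $1$ is the index of $L$, and $1$ is an eigenvalue if and only if $L$ is singular.*

**Proof.** Let $G=I-\alpha\nabla f_0$, and let $\Delta$ denote differences between two points. The monotonicity of $P_\alpha$ gives
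$$\Delta T\cdot\Delta G\ge(1-\theta)\,\Delta x\cdot\Delta G\ge(1-\theta)(1-\alpha\kappa)|\Delta x|^2.$$
Both $G$ and $T$ have Lipschitz constant at most $2$, so (a) follows.

Put $\bar v=-\nabla f_0(\bar x)$. The elements of the bundle are the mappings $L=\nabla^2f_0(\bar x)+N$ with $N\in\nabla^2_*g(\bar x|\bar v)$. Through the Minty parameterization of $\operatorname{gph}\partial g$, the limiting Jacobians of $P_\alpha$ at $G(\bar x)$ are the matrices $J=(I+\alpha N)^{-1}$; see [6] and [16, Section 4]. These are symmetric and positive-semidefinite, with range $S=\operatorname{dom}N$.

Since $G$ is a $\mathcal C^1$ diffeomorphism, the limiting Jacobians of $T$ are $M=(1-\theta)I+\theta JB$. The matrix $BM$ is symmetric and positive-definite. The nonzero eigenvalues of $JB$ are those of the quadratic form $B$ relative to the form $I+\alpha N$ on $S$. The difference of these two forms is $-\alpha L$, so the law of inertia finishes the proof. □

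**Proof of Theorem 1.1.** (a) Let $\bar x$ be one of the critical points in question. Near it, $T$ is a continuous selection of its essentially active pieces, meaning those that agree with $T$ on open sets accumulating at $\bar x$ [18, Proposition 4.1.1]. These pieces fix $\bar x$, and their Jacobians there are limiting Jacobians of $T$. In the inner product of Proposition 3.1, all the hypotheses of Theorem 2.1 therefore hold, except possibly (2.2).

A violation of (2.2) is an equation
$$1-\theta\beta=(1-\theta\beta_1)\cdots(1-\theta\beta_p),\qquad p\ge2,$$
with $\beta,\beta_1,\dots,\beta_p$ drawn from a fixed finite set of positive numbers. The two sides have different degrees in $\theta$, so each such equation has finitely many roots. Only countably many $\theta$ are thereby excluded.

For any other $\theta$, the local stable set $W$ has dimension at most $n-d$. So does the basin $\bigcup_kT^{-k}(W)$, since $T^{-1}$ is Lipschitz continuous. The critical points in question are isolated by Step 1 above, which does not use (2.2). Hence there are only countably many of them, and (a) follows.

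(b) Now $T$ agrees with affine mappings $T_i$ on finitely many $n$-dimensional polyhedra covering $\mathbb R^n$. Let $x_k\to\bar x$, one of the critical points in question. Near $\bar x$ we have $T(x)-\bar x=S(x-\bar x)$ for a continuous selection $S$ of linear mappings. Proposition 2.2 with $e_k=0$ replaces Step 1. Step 2 goes through without (2.2), because all the terms $N_{i,\rho}$ vanish.

In Step 3, choose $i$ so that the $i$th polyhedron is visited infinitely often. Then $T_i(\bar x)=\bar x$, and $M_i$ has at least $d$ eigenvalues above $1$. The pair $(\bar x,z)$ lies in the product of the fixed point set of $T_i$ and the stable subspace of $M_i$. That affine space depends only on $i$ and has dimension at most $n-d$. The covering argument applies with $(\bar x,z)$ as the parameter. □

For the corollary we need to know that a strongly regular bundle cannot mix positive-definite elements with others. Related facts for definable functions are in [14]. We use a theorem of Ball [1, Theorem 1]: a $\mathcal C^1$ function on an open convex set is strictly convex if its gradient is locally one-to-one and it has a locally supporting hyperplane at some point.

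**Proof of Corollary 1.2.** If $\operatorname{cnv}f(\bar x|0)>0$, then all limiting Jacobians of $T$ at $\bar x$ have norm less than $1$ in the inner product of Proposition 3.1. They form a compact set, so $T$ is a contraction near $\bar x$.

Suppose instead that $\operatorname{cnv}f(\bar x|0)\le0$. All generalized Hessians are nonsingular by (1.3). In view of Theorem 1.1(a), it suffices to show that none is positive-definite.

For $\lambda\in(0,1/\kappa)$, the Moreau envelope $e_\lambda f$ has Lipschitz continuous gradient, with $\nabla e_\lambda f(x+\lambda v)=v$ if and only if $v\in\partial f(x)$. Strong regularity makes this gradient one-to-one on a ball around $\bar x$. The limiting Hessians of $e_\lambda f$ at $\bar x$ are the matrices $(\lambda I+L^{-1})^{-1}$, which have the same index and nullity as $L$.

If one $L$ were positive-definite, $e_\lambda f$ would have a positive-definite Hessian somewhere in that ball. It would then be convex on the ball by Ball's theorem. Every $L$ would have index $0$, hence be positive-definite, and the modulus would be positive by [16, Theorem 4.5]. This is a contradiction. □

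## 4 Saddle points that attract

Switching among unstable linear systems can produce a stable one [10]. We arrange this for the generalized Hessians of a bound-constrained problem, and let a slowly converging variable act as a clock that prescribes the switching. Other pathologies of iterative methods under finite smoothness can be found in [3].

Write $w=(u,z)\in\mathbb R\times\mathbb R^N$ and $e=(1,0)$. For $I\subset\{1,\dots,N\}$, let $P_I$ be the orthogonal projection onto
$$S_I=\{w\mid z_i=0\text{ for }i\in I\}.$$
Given a symmetric matrix $A$, put $E_I(\tau)=\exp(-\tau P_IAP_I)P_I$. The device of turning a vector by a succession of projections, used next, is familiar from work on alternating projections such as [7].

**Proposition 4.1** (canceling the unstable direction). *Let $0<a<b$. There are $N\ge3$, a nonsingular symmetric matrix $A$ with exactly one negative eigenvalue, and $\tau_0,\tau_1,\tau_2>0$ such that*
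$$e\cdot Ae=-a,\qquad\min\{w\cdot Aw\mid w\perp e,\ |w|=1\}=-b, \tag{4.1}$$
$$e\cdot E_\emptyset(\tau_2)\,E_{\{N\}}(\tau_1)\cdots E_{\{1\}}(\tau_1)\,E_\emptyset(\tau_0)\,e=0. \tag{4.2}$$
*If $b>8a$, one can take $N=3$.*

**Proof.** Choose $N\ge3$ so that $\chi=\cos^N(\pi/N)$ exceeds $a/b$. For $c>\sqrt{ab}$, the matrix
$$-\begin{pmatrix}a&c\\c&b\end{pmatrix}$$
has one negative and one positive eigenvalue. The negative one has a unit eigenvector $(\phi_0,\phi_1)$ with positive entries, and $\phi_0^2/\phi_1^2\to a/b$ as $c\searrow\sqrt{ab}$. Fix $c$ so that $\phi_0^2<\chi\phi_1^2$.

Embed the plane of vectors $\zeta=(\zeta_1,\zeta_2)$ isometrically as a subspace $Z\subset\mathbb R^N$ by
$$z_i=\sqrt{2/N}\,\big(\zeta_1\sin(\pi i/N)-\zeta_2\cos(\pi i/N)\big).$$
The equation $z_i=0$ cuts out of $Z$ the line $Z_i$ at angle $\pi i/N$. Decompose $z=\zeta+z^\perp$ with $z^\perp\perp Z$, and for $\mu>0$ define
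$$w\cdot Aw=-au^2-2cu\zeta_1-b\zeta_1^2+\zeta_2^2+\mu|z^\perp|^2.$$
This $A$ is nonsingular and satisfies (4.1). Its only negative eigenvalue has the eigenvector $\phi=\phi_0e+\phi_1e'$, where $e'$ is the unit vector of the $\zeta_1$-axis.

Let $\Gamma_i$ be the orthogonal projection onto $\mathbb R\times Z_i$. This is the subspace of $S_{\{i\}}$ on which the $\mu$ term vanishes. For fixed $\tau_1>0$, therefore,
$$E_{\{i\}}(\tau_1)\to\exp(-\tau_1\Gamma_iA\Gamma_i)\Gamma_i\quad\text{as }\mu\to\infty.$$
To see this, pass to the limit in the resolvents by Schur complements and apply the spectral theorem. The right side does not involve $\mu$, and it tends to $\Gamma_i$ as $\tau_1\searrow0$.

The vector $E_\emptyset(\tau_0)e$ does not involve $\mu$ either, and its direction tends to $\phi$ as $\tau_0\to\infty$. Moreover,
$$\Gamma_N\cdots\Gamma_1\phi=\phi_0e-\chi\phi_1e'.$$
This vector has positive inner product with $e$ and negative inner product with $\phi$. By taking $\tau_0$ large, then $\tau_1$ small, and then $\mu$ large, we secure the same two signs for
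$$\xi=E_{\{N\}}(\tau_1)\cdots E_{\{1\}}(\tau_1)E_\emptyset(\tau_0)e.$$
The function $\tau\mapsto e\cdot\exp(-\tau A)\xi$ is thus positive at $0$. It is negative for large $\tau$, where the $\phi$-component dominates. Let $\tau_2$ be one of its zeros. □

Divide a period $[0,\Theta]$ into consecutive intervals of lengths
$$1,\ \tau_0,\ \tau_1,\ \dots,\ \tau_1,\ \tau_2,\ 1,$$
and assign to them the respective sets
$$\{1,\dots,N\},\ \emptyset,\ \{1\},\ \dots,\ \{N\},\ \emptyset,\ \{1,\dots,N\}.$$
Extend this schedule periodically. Let $D_i$ be the union of the closed intervals whose assigned set contains $i$.

Choose nonnegative $\Theta$-periodic $\mathcal C^\infty$ functions $\bar z_i$ and $\eta_i$, with $\bar z_i>0$ exactly off $D_i$ and $\eta_i>0$ exactly on $\operatorname{int}D_i$. Put
$$\bar w=(0,\bar z),\qquad p=\bar w'+A\bar w-(0,\eta).$$
Then $\bar w(0)=0$, and with $K=\mathbb R\times\mathbb R^N_+$ the curve $\bar w$ solves
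$$w'(\tau)\in-Aw(\tau)+p(\tau)-N_K(w(\tau)). \tag{4.3}$$
By the theory of maximal monotone operators [4], (4.3) has a unique forward solution from any point of $K$ at any time. Its normal component is bounded by $|p-Aw|$, and two solutions separate at most by the factor $\exp(|A|\tau)$ in time $\tau$.

**Proposition 4.2** (a periodic trap). *The solutions to (4.3) satisfy $|w(\Theta)|=o(|w(0)|)$ as $w(0)\to0$ in $K$.*

**Proof.** Let $\varepsilon=|w(0)|>0$ and $\delta=(w-\bar w)/\varepsilon$. Then $\delta$ is bounded on $[0,\Theta]$ independently of $\varepsilon$. Since $N_K$ is monotone in each coordinate separately,
$$|\delta_i|'\le|(A\delta)_i|\le C\quad\text{almost everywhere.} \tag{4.4}$$

Consider a compact subinterval of the interior of a scheduled interval with set $I$, and let $\varepsilon$ be small. For $i\notin I$ we have $z_i>0$ there. For $i\in I$, on a slightly larger subinterval, $z_i\le C\varepsilon$, and
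$$z_i'=-\eta_i-\varepsilon(A\delta)_i\le-c\quad\text{whenever }z_i>0.$$
So $z_i=0$ on the given subinterval. On it, therefore, $\delta=P_I\delta$ and $\delta'=-P_IAP_I\delta$.

Next let $s$ be a time at which the set changes from $I$ to $I'$, and fix a small $h>0$. For small $\varepsilon$, the coordinates of $\delta$ behave as follows.

- Those in $I'$ vanish at $s+h$.
- Those in $I\setminus I'$ vanish at $s-h$, so they are $O(h)$ at $s+h$ by (4.4).
- The others, including the $u$-coordinate, meet no constraint on $[s-h,s+h]$ and change by $O(h)$.

Thus $\delta(s+h)=P_{I'}\delta(s-h)+O(h)$. Likewise $\delta(h)=(e\cdot\delta(0))e+O(h)$ and $\delta(\Theta)=\delta(\Theta-h)+O(h)$.

It follows that $\delta(\Theta)$ is within $O(h)$ of the image of $\delta(0)$ under the product of the matrices $E_I$ over the schedule. The first and last factors are multiples of the projection onto $\mathbb Re$, so this product is zero by (4.2). Since $h$ was arbitrary, $\delta(\Theta)\to0$. □

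**Theorem 4.3** (attraction with prescribed curvatures). *Let $0<a<b$, take $N$ and $A$ from Proposition 4.1, and let $g$ be the indicator of $\mathbb R\times K$. The conclusions of Theorem 1.3 hold on $\mathbb R^{2+N}$, with $-\frac a2u^2$ in place of $-\frac12u^2$, for functions $f_0(t,w)$ having $\nabla^2f_0(0)=\operatorname{diag}(\psi_0,A)$. Here $\psi_0>0$ in case (a) and $\psi_0=0$ in case (b).*

Theorem 1.3 is the case $a=1$, $b=16$, $N=3$.

**Proof.** *The trap.* By Proposition 4.2 there is $r\in(0,1]$ such that $|w(0)|\le r$ implies $|w(\Theta)|\le r/4$. Put $r'=\frac r4\exp(-|A|\Theta)$. Call an initial condition for (4.3) *good* if it has norm at most $r$ at a multiple of $\Theta$, or if it is within $r'$ of $\bar w$ at any time. From a good initial condition, the solution has norm at most $r/4$ at the next multiple of $\Theta$. Fix $R$ so that its norm is at most $R-1$ until then.

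*The function.* Let $\varepsilon\in(0,1)$, to be fixed below. In the two cases define
$$\text{(a)}\quad\psi(t)=\frac{\varepsilon t^2}{2(m+1)},\quad\tau(t)=-\frac{m+1}{\varepsilon}\log t;\qquad\quad\text{(b)}\quad\psi(t)=\frac{t^4}4,\quad\tau(t)=\frac1{2t^2}.$$
Here $\tau$ is defined for $t>0$ and satisfies $\tau'\psi'=-1$. Put $\sigma(t)=\exp(-\varepsilon\tau(t))$, and near the origin let
$$f_0(t,w)=\psi(t)+\tfrac12w\cdot Aw-\sigma(t)\,p(\tau(t))\cdot w, \tag{4.5}$$
the last term being $0$ for $t\le0$. Multiply the nonquadratic terms by a smooth cutoff equal to $1$ near the origin, so that (1.1) holds.

In case (a), $\sigma(t)=t^{m+1}$. The last term is then $\mathcal C^m$, with all derivatives through order $m$ vanishing at the origin. In case (b) it is $\mathcal C^\infty$ and flat there.

*The second-order properties.* The origin is critical, and its generalized Hessians are the restrictions of $\operatorname{diag}(\psi''(0),A)$ to the subspaces $\mathbb R\times S_I$. Since $A$ is nonsingular with one negative eigenvalue and $e\cdot Ae<0$, it is positive-definite on $\{w\mid e\cdot Aw=0\}$. Every $S_I$ contains $e$, so the restriction of $A$ to $S_I$ is nonsingular with index $1$.

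In case (a), suppose $0\in\partial^2_*f(0|0)(t,w)$. The two unconstrained coordinates give $t=0$ and $e\cdot Aw=0$, while the monotonicity of $N_K$ gives $w\cdot Aw\le0$. Hence $w=0$, and (1.3) holds.

*Rescaling a step.* Consider a step of (1.2) from $(t,w)$ to $(t^+,w^+)$, where $0<t<t_0$, $\alpha\le\alpha_0$, and $\omega=w/\sigma(t)\in K$ has norm at most $R$. We write $o(1)$ for quantities that tend to zero with $t_0$ and $\alpha_0$, uniformly in $\theta$ and $\omega$, when $\varepsilon$ is fixed. From (4.5),
$$\partial_tf_0=\psi'(t)\big[1+(\tau'\sigma)^2(p'-\varepsilon p)\cdot\omega\big]=\psi'(t)(1+o(1)), \tag{4.6}$$
because $\tau'\sigma\to0$ as $t\searrow0$. Thus $0<t^+<t$ and $t^+/t=1+o(1)$. The mean value theorem gives
$$\Delta\tau:=\tau(t^+)-\tau(t)=\theta\alpha(1+o(1)). \tag{4.7}$$
Since $K$ is a cone, the new scaled point is
$$\omega^+=\exp(\varepsilon\Delta\tau)\big[(1-\theta)\omega+\theta\omega^\circ\big]\in K,\qquad\omega^\circ=\operatorname{proj}_K\big(\omega-\alpha(A\omega-p(\tau))\big).$$
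We can write $\omega^\circ=\omega-\alpha(A\omega-p(\tau)+\nu)$, with $\nu\in N_K(\omega^\circ)$ and $|\nu|\le|A\omega-p(\tau)|$.

Given $\gamma\in(0,1)$, choose $\varepsilon\le\gamma$. Then choose $t_0$ and $\alpha_0\le\gamma$ so small that the $o(1)$ in (4.7) is at most $\gamma/2$ in absolute value. Let $\hat\omega$ interpolate the scaled iterates linearly in $\tau$. Throughout the step,
$$\hat\omega'=-A\hat\omega+p(\tau)-\nu+O(\gamma),\qquad|\hat\omega-\omega^\circ|=O(\gamma), \tag{4.8}$$
with constants depending only on $A$, $p$ and $R$.

*Following the trap.* Let $w(\cdot)$ solve (4.3) from a good initial condition that it shares with $\hat\omega$. Apply the monotonicity of $N_K$ at $\omega^\circ$ and $w(\tau)$. Since the normal components are bounded, (4.8) gives
$$\frac d{d\tau}|\hat\omega-w|^2\le C|\hat\omega-w|^2+C\gamma.$$
By Gronwall's inequality, $|\hat\omega-w|\le C\sqrt\gamma$ up to the next multiple of $\Theta$. Here $C$ depends only on $A$, $p$ and $R$, so $\gamma$ can be fixed in advance to make $C\sqrt\gamma\le r/2$.

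Induction on the steps shows that the bound $|\omega|\le R$ persists. At the next multiple of $\Theta$ we have $|\hat\omega|\le r$, which is again a good initial condition. The argument therefore continues forever. By (4.7), $\tau(t_k)\to\infty$, so $t_k\to0$ and $|w_k|\le R\sigma(t_k)\to0$. The basin thus contains
$$U=\big\{(t,w)\ \big|\ 0<t<t_0,\ w\in\operatorname{int}K,\ |w/\sigma(t)-\bar w(\tau(t))|<r'\big\}.$$
This set is open, is independent of $\alpha$ and $\theta$, and has the origin in its closure.

*Proximal point iterations.* For $x=(t,w)$ as above, $(I+\alpha\partial f)^{-1}(x)$ is the fixed point of the contraction $x'\mapsto\operatorname{proj}_{\mathbb R\times K}(x-\alpha\nabla f_0(x'))$. Consider the set of $x'=(t',w')$ with
$$t-2\alpha\psi'(t)\le t'\le t,\qquad|w'-w|\le\alpha\sigma(t)\big(|A|(R+1)+\max|p|\big).$$
On it, $\tau(t')-\tau(t)=O(\alpha)$, and both $\sigma(t')/\sigma(t)$ and $\psi'(t')/\psi'(t)$ equal $1+O(\alpha)$. By (4.5) and (4.6), the contraction maps this set into itself when $t_0$ and $\alpha_0$ are small, so the fixed point lies in it. Evaluating the gradient there instead of at $x$ preserves (4.7) and (4.8). The rest of the argument is unchanged. □

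## 5 A test needing only second derivatives

The construction required the curvature in the constrained variables to be more negative than in the free one. Reversing that comparison restores avoidance, for any convex $g$ and with no further smoothness.

**Theorem 5.1** (curvature comparison test). *Let $\bar x$ be a critical point in (1.1). Let $E\ne\{0\}$ be a subspace along which $g$ is affine, meaning that for some vector $v$,*
$$g(x+\xi)=g(x)+v\cdot\xi\quad\text{for all }x\text{ and all }\xi\in E.$$
*Suppose that, for some $s<0$, the form $\nabla^2f_0(\bar x)-sI$ is negative-definite on $E$ and positive-definite on $E^\perp$.*

*Then there is a neighborhood $\mathcal X$ of $\bar x$ such that, for all small $\alpha$ and all $\theta\in(0,1]$, the points whose orbits stay in $\mathcal X$ lie in a Lipschitz graph over a subset of $E^\perp$. For $\theta<1$, the whole basin of $\bar x$ has Hausdorff dimension at most $n-\dim E$.*

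**Proof.** Write $\xi=\xi_1+\xi_2$ with $\xi_1\in E$ and $\xi_2\in E^\perp$, and put $q(\xi)=|\xi_1|^2-|\xi_2|^2$. There are $\gamma>0$ and a ball $\mathcal X$ around $\bar x$ such that every average $A$ of Hessians of $f_0$ over $\mathcal X$ satisfies
$$\xi_1\cdot A\xi_1-\xi_2\cdot A\xi_2\le s\,q(\xi)-\gamma|\xi|^2.$$
For $x,x'\in\mathcal X$ and $\xi=x'-x$, we have $\nabla f_0(x')-\nabla f_0(x)=A\xi$ for such an average.

The mapping $P_\alpha$ acts as a translation on the $E$-component and nonexpansively on the $E^\perp$-component. Hence $\xi^+=T(x')-T(x)$ satisfies
$$\xi_1^+=\xi_1-\theta\alpha(A\xi)_1,\qquad|\xi_2^+|^2\le(1-\theta)|\xi_2|^2+\theta|\xi_2-\alpha(A\xi)_2|^2.$$
The mixed terms in $q(\xi^+)$ cancel by the symmetry of $A$. When $\alpha\kappa^2\le2\gamma$, we get
$$q(\xi^+)\ge q(\xi)-2\theta\alpha\big(\xi_1\cdot A\xi_1-\xi_2\cdot A\xi_2\big)-\theta\alpha^2\kappa^2|\xi|^2\ge(1-2\theta\alpha s)\,q(\xi).$$
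Since $s<0$, a positive value of $q$ grows geometrically as long as both orbits remain in $\mathcal X$. Two points whose orbits remain there forever must therefore have $|\xi_1|\le|\xi_2|$. This is the graph property. The last assertion follows from Proposition 3.1(a). □

For a line $E=\mathbb Re$, let $-a<0$ be the curvature along $e$, and let $-b$ be the lowest curvature orthogonal to it. Theorem 5.1 excludes local trapping of a set of positive measure whenever $b<a$. For every pair with $b>a$, Theorem 4.3 produces a strongly regular problem with those curvatures in which an open set is trapped arbitrarily near the saddle point. The threshold in the comparison therefore cannot be improved.
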